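\documentclass[10pt]{article}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\usepackage{palatino,amssymb,amsmath,amsthm,enumerate}

\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Cs}{\mathcal{C}^{\texttt{stat}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\epsilon}
\newcommand{\xs}{\vec{x}^{*}}
\newcommand{\yl}{\vec{y}_{\ell:\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On a Chebyshev Barrier for Rank-Weighted Covariances\\ in Non-Adaptive Evolution Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Evolution Strategies that draw $\lambda$ isotropic Gaussian offspring about a fixed point of a positive definite quadratic landscape. Shir and Yehudayoff proved that, in a fixed dimension, the covariance of the best offspring becomes proportional to the inverse Hessian as $\lambda\to\infty$. We give every rank a real weight, and determine how accurate the relation can be when the dimension $n$ grows and the condition number is at most a fixed $\kappa>1$.
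If the weights change sign at most $r$ times, with $r$ fixed, and $\ln\lambda=o(n)$, then on an explicit Hessian the relative spectral error is at least $1/T_{r+1}\big(\frac{\kappa+1}{\kappa-1}\big)-o(1)$ at every sampling point. Here $T_{r+1}$ is the Chebyshev polynomial.
The bound is sharp: when sampling at the optimum, $r+1$ offspring attain it on every such Hessian, with weights that depend on the spectrum. In that setting $O(n^{r+1})$ evaluations suffice to come within any fixed margin of the bound, and no weighting of $o(n^{r+2})$ samples by their objective values beats it by a fixed margin.
Finally, for large $n$ and at a bounded distance from the optimum, signed weights that do not depend on the landscape reach any prescribed accuracy with a population-size independent of $n$.
\end{abstract}

\section{Introduction}
An Evolution Strategy (ES) searches a continuous domain by drawing Gaussian mutations and ranking them. Modern variants shape the mutation distribution by a weighted covariance of the ranked steps \cite{Hansen}. On a quadratic landscape the desired shape is the inverse Hessian, and the question of whether ranking can produce it goes back at least to Rudolph \cite{Rudolph}.

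Positive answers are known for several schemes that adapt their distribution. Akimoto \cite{Akimoto} and Beyer \cite{Beyer} treated natural-gradient dynamics in the limit of large populations. Glasmachers and Krause \cite{GK} treated a strategy that estimates curvature from objective values.

A separate line of work isolates the effect of selection by never changing the sampling distribution \cite{SRY,SY17,SY}. It culminates in the theorem of Shir and Yehudayoff \cite{SY}: wherever the sampling takes place, the covariance of the best of $\lambda$ offspring tends to a multiple of the inverse Hessian as $\lambda\to\infty$. They remark that the populations involved appear too large for practice. They also introduce the covariance of the $\ell^{th}$ best offspring, and hypothesize that it has the same limit when $\ell\ll\lambda$.

Once there is a matrix for each rank, one may try to improve the theorem by combining these matrices, possibly with negative coefficients. Negative weights are familiar in ESs. Active covariance adaptation assigns them to the worst offspring \cite{JA,AH}, and the optimal weights for recombining the mean are expectations of normal order statistics \cite{Arnold,AAH}. These weight sequences are monotone, so they change sign once. We know of no earlier analysis of what signed weights can achieve in the model of \cite{SY}.

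We show that, in high dimension and below exponential population-sizes, \emph{the attainable accuracy is governed by the number of sign changes of the weights}. Fix a bound $\kappa>1$ on the condition number and an integer $r\ge0$, and put
\begin{equation}\label{eq:epsr}
\eps_r=\frac{1}{T_{r+1}\left(\frac{\kappa+1}{\kappa-1}\right)},\qquad\text{where } T_k(\cos\theta)=\cos k\theta .
\end{equation}
This is the classical error of $r+1$ steps of Chebyshev iteration for a linear system \cite{GV}. The following statements hold as $n\to\infty$.
\begin{enumerate}[(1)]
\item With at most $r$ sign changes and $\ln\lambda=o(n)$, the error on an explicit Hessian is at least $\eps_r-o(1)$. This holds at every sampling point, even for weights tailored to the landscape (Theorem~\ref{thm:lower}).
\item At the optimum, $r+1$ offspring achieve error at most $\eps_r+o(1)$ on every admissible Hessian, with weights that depend on its eigenvalues (Theorem~\ref{thm:upper}).
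\item At a bounded distance from the optimum, a single weight vector achieves any prescribed error on all admissible landscapes, with $\lambda$ independent of $n$ (Theorem~\ref{thm:universal}). By (1), nonnegative weights need $\lambda$ exponential in $n$ for any fixed error below $\eps_0$.
\item At the optimum, an empirical covariance approaches $\eps_r$ with $O(n^{r+1})$ evaluations. On the Hessian of (1), no weighting of $o(n^{r+2})$ samples by their objective values does better (Theorem~\ref{thm:budget}).
\end{enumerate}

The case $r=0$ of (1) is a concentration phenomenon. The difficulty for $r\geq1$ is that large weights may cancel and expose lower-order terms. We prove that $r$ sign changes expose the first $r$ powers of the Hessian and no others. The tools are classical: variation diminishing \cite{Karlin}, saddlepoint approximation \cite{Daniels}, and normalization by the adjusted signed root \cite{BN}. The results are theoretical. We do not track how the constants depend on $\kappa$ and $r$, and the lower bounds cover neither adaptive sampling nor nonlinear processing of the covariance.

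Section~\ref{sec:model} sets up the model. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} constructs the weights. Section~\ref{sec:budget} counts evaluations, and Section~\ref{sec:discussion} gives numerical values and open questions. A density estimate is proved in the appendix.

\section{Rank-Weighted Learning of the Landscape}\label{sec:model}
Our \textit{research question} is this:
\begin{quote}
How close to a multiple of the inverse Hessian can a weighted covariance of ranked isotropic offspring be, if the population is not exponentially large in the dimension?
\end{quote}

\subsection{The Model}
The function to be minimized is
\[
J(\vec x)=(\vec x-\xs)^T\cH(\vec x-\xs),\qquad \vec x\in\R^n,
\]
where $\cH$ is symmetric positive definite with condition number at most $\kappa$. Scaling $\cH$ does not affect ranks, so we assume that its eigenvalues $\Delta_1,\dots,\Delta_n$ lie in $[1,\kappa]$. The sampling point is the origin, and we write
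\[
\nu=n+\|\xs\|^2 .
\]
A generation consists of $\lambda$ independent copies of $\vec z\sim\mathcal N(\vec0,\I)$. The one with the $\ell^{th}$ smallest value of $J$ is denoted $\yl$.

A \emph{weight vector} is any $w\in\R^\lambda$ with $\sum_\ell w_\ell=1$. Its sign changes are counted along $w_1,\dots,w_\lambda$ after deleting zeros. The weighted expectation and covariance are
\begin{equation}\label{eq:Cw}
\cE_w=\sum_{\ell}w_\ell\,\E[\yl],\qquad
\boxed{\ \cC_w=\sum_{\ell}w_\ell\,\E\left[\yl\,\yl^{\,T}\right]-\cE_w\cE_w^T\ }~.
\end{equation}
The $\ell^{th}$ unit vector gives the covariance $\cC^{(\ell:\lambda)}$ of the $\ell^{th}$ winner. At the optimum ($\xs=\vec0$) all means vanish, and $\cC_w=\sum_\ell w_\ell\,\cC^{(\ell:\lambda)}$. We measure the error of the inverse relation in the spectral norm:
\[
\err(\cC)=\min_{\alpha\in\R}\|\alpha\,\cC\cH-\I\| .
\]
All our upper bounds use $\alpha>0$.

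The letters $c,K,n_0$ denote positive constants that may change from line to line. These constants, and those hidden in $O(\cdot)$, depend only on $\kappa$ and $r$ unless stated otherwise. For a polynomial $q$ we write $|q|_\infty=\max_{[1,\kappa]}|q|$. For a function $f$ on an interval, $\|f\|_k$ is the largest supremum norm among $f,f',\dots,f^{(k)}$.

\subsection{Previous Results: A Single Rank}
The following is known in this model.
\begin{enumerate}[(i)]
\item At the optimum, $\cC^{(1:\lambda)}$ commutes with $\cH$ for every $\lambda$ \cite{SRY,SY17}.
\item For fixed $n$, $\cH$ and $\xs$, we have $\err(\cC^{(1:\lambda)})\to0$ as $\lambda\to\infty$. This was proved in \cite{SY17} at the optimum and in \cite{SY} in general.
\item The simulations of \cite{SY} show that this convergence slows down as $n$ or $\|\xs\|$ grows. They also indicate convergence for $\ell=2$ and $\ell=5$.
\end{enumerate}
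Our proofs do not rely on these results.

\subsection{The Weighted Density}
Let $F$ be the distribution function of $J(\vec z)$, so that $U=F(J(\vec z))$ is uniform on $[0,1]$. Counting the offspring that beat a given one yields, for every integrable $h$,
\begin{equation}\label{eq:p}
\sum_\ell w_\ell\,\E[h(\yl)]=\E[p(U)h(\vec z)],\qquad
p(u)=\lambda\sum_{\ell=1}^\lambda w_\ell\binom{\lambda-1}{\ell-1}u^{\ell-1}(1-u)^{\lambda-\ell}.
\end{equation}
In particular, the density of $\yl$ is at most $\lambda$ times that of $\vec z$. By Descartes' rule of signs in the variable $u/(1-u)$, \emph{the polynomial $p$ has no more sign changes in $(0,1)$ than $w$ has}.

We compare conditioning on $J(\vec z)$ with reweighting by $\exp(-tJ/2)$. (An exponential model of selection was also used in \cite{FOCAL} to explain the inverse relation.) In an eigenbasis of $\cH$,
\begin{equation}\label{eq:Lambda}
\Lambda(t):=\ln\E\big[e^{-tJ(\vec z)/2}\big]
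=-\frac12\sum_{i=1}^n\left(\ln(1+t\Delta_i)+\frac{(x_i^*)^2\,t\Delta_i}{1+t\Delta_i}\right).
\end{equation}
The reweighted mean of $J$ is $v(t)=-2\Lambda'(t)$. It is a decreasing bijection from $(-1/\max_i\Delta_i,\infty)$ onto $(0,\infty)$. Define
\[
\tau=v^{-1}(J(\vec z)),\qquad \Gamma(t)=t\Lambda'(t)-\Lambda(t)\ge0,\qquad a=\frac1{4\kappa}.
\]
Better offspring have larger $\tau$, and $U$ is a continuous, strictly decreasing function of $\tau$.

For a polynomial $h$ on $\R^n$, and complex $\zeta$ with $\operatorname{Re}\zeta>-1/\kappa$, put
\[
M_h(t)=\E[h(\vec z)\mid\tau=t],\qquad
\hat h(\zeta)=\frac{\E[h(\vec z)e^{-\zeta J(\vec z)/2}]}{\E[e^{-\zeta J(\vec z)/2}]} .
\]
For real $\zeta$ the reweighted law is Gaussian, with covariance $(\I+\zeta\cH)^{-1}$ and mean $\vec b(\zeta)=\zeta\cH(\I+\zeta\cH)^{-1}\xs$. By analytic continuation, for a unit vector $\vec e$,
\begin{equation}\label{eq:hat}
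\begin{aligned}
h=\ip{\vec e}{\cdot}:&\qquad\hat h(\zeta)=\vec e^{\,T}\vec b(\zeta),\\
h=\ip{\vec e}{\cdot}^2:&\qquad\hat h(\zeta)=\vec e^{\,T}(\I+\zeta\cH)^{-1}\vec e+\big(\vec e^{\,T}\vec b(\zeta)\big)^2 .
\end{aligned}
\end{equation}
On the half-plane $\operatorname{Re}\zeta\ge-2a$ we have $|1+\zeta\Delta_i|\ge1/2$ and $\|\vec b(\zeta)\|\le3\|\xs\|$.

Because the weights may cancel, we need to compare $M_h$ and $\hat h$ together with their derivatives. The next lemma is proved in Appendix~\ref{sec:density}.

\begin{lem}\label{lem:tilt}
Fix $k\ge0$. The following hold for $n\ge n_0$ and every $\xs$, with constants that depend only on $\kappa$ and $k$.
\begin{enumerate}[(a)]
\item $\Pr[|\tau|>t]\le2e^{-c\nu t^2}$ for $0\le t\le a$.
\item On $[-a,a]$, the density of $\tau$ is $\sqrt\nu\,e^{-\Gamma(t)}A(t)$, where $A\ge c$ and $\|A\|_k\le K$.
\item If $|\hat h|\le B$ on the half-plane $\operatorname{Re}\zeta\ge-2a$, then $\|M_h-\hat h\|_k\le KB/\sqrt\nu$ on $[-a,a]$.
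\end{enumerate}
\end{lem}

\section{The Barrier to the Inverse Relation}\label{sec:lower}

\textbf{We first show that $r$ sign changes can only produce a polynomial of degree $r$ in the Hessian.}

\begin{prp}\label{prp:poly}
There is a constant $K_0$ such that the following holds for $n\ge n_0$ and all $\cH,\xs,\lambda$. Suppose that $w$ has at most $r$ sign changes and that
\[
\delta:=K_0\sqrt{\ln(\lambda\nu)/\nu}\le a .
\]
Then there is a polynomial $q$ of degree at most $r$ such that
\[
\left|\vec e^{\,T}\cC_w\vec e-q(\Delta)\right|\le K\delta\,|q|_\infty
\]
for every unit vector $\vec e$ with $\cH\vec e=\Delta\vec e$ and $\vec e\perp\xs$.
\end{prp}

\begin{proof}
Reflection in the hyperplane $\vec e^{\,\perp}$ preserves both $J$ and the mutation law, so $\ip{\vec e}{\cE_w}=0$. Let $h=\ip{\vec e}{\cdot}^2$, and write $p(U)=P(\tau)$. By \eqref{eq:p} and \eqref{eq:hat},
\[
\vec e^{\,T}\cC_w\vec e=\E[P(\tau)h(\vec z)],\qquad \hat h(\zeta)=\frac1{1+\zeta\Delta}.
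\]
By Lemma~\ref{lem:tilt}(a), we can fix $K_0\ge1$ so that
\begin{equation}\label{eq:tail}
\Pr[|\tau|>\delta]\le(\lambda\nu)^{-4r-6}.
\end{equation}

Let $t_1,\dots,t_d$ be the points of $(-\delta,\delta)$ at which $P$ changes sign, so that $0\le d\le r$. For $0\le k\le d$ define
\[
\pi_k(t)=\prod_{i=1}^k(t-t_i),\qquad m_k=\E\big[P(\tau)\pi_k(\tau)\,;\,|\tau|\le\delta\big],
\]
and set $q(\Delta)=\sum_{k=0}^dm_k(-\Delta)^k$. This polynomial does not depend on $\vec e$. The product $P\pi_d$ has constant sign on $[-\delta,\delta]$, and hence
\begin{equation}\label{eq:abs}
|m_d|=\E\big[|P(\tau)\pi_d(\tau)|\,;\,|\tau|\le\delta\big].
\end{equation}

\emph{The cancellation is at most polynomial.} Let $p_{\max}=\max_{[0,1]}|p|$. Since $\deg p<\lambda$, Markov's inequality for polynomials \cite{Rivlin} gives $|p'|\le2\lambda^2p_{\max}$ on $[0,1]$. So $|p|\ge p_{\max}/2$ on an interval of length $1/(4\lambda^2)$, and
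\[
\Pr\big[|P(\tau)|\ge p_{\max}/2\big]\ge\frac1{4\lambda^2}.
\]
By Lemma~\ref{lem:tilt}(b), the density of $\tau$ on $[-\delta,\delta]$ is at most $K\sqrt\nu$. Take $\eta=c/(\lambda^2\sqrt\nu)$ with $c$ small. Then the points of $[-\delta,\delta]$ within distance $\eta$ of some $t_i$ have total probability at most $1/(16\lambda^2)$. By \eqref{eq:tail}, so does the complement of $[-\delta,\delta]$. Removing these two sets and using \eqref{eq:abs},
\begin{equation}\label{eq:cancel}
|m_d|\ge\frac{p_{\max}}2\cdot\eta^d\cdot\frac1{8\lambda^2}\ge c\,(\lambda\nu)^{-2r-2}\,p_{\max}.
\end{equation}

\emph{The tails are negligible.} We have $\E[h(\vec z)^2]=3$ and $\delta\ge\nu^{-1/2}$. The Cauchy-Schwarz inequality, \eqref{eq:tail} and \eqref{eq:cancel} give
\begin{equation}\label{eq:outer}
\big|\E[P(\tau)h(\vec z)\,;\,|\tau|>\delta]\big|\le\sqrt3\,p_{\max}(\lambda\nu)^{-2r-3}\le K\delta|m_d| .
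\end{equation}

\emph{The central part is nearly polynomial.} Newton's interpolation formula reads
\[
M_h(t)=\sum_{k=0}^{d-1}M_h[t_1,\dots,t_{k+1}]\,\pi_k(t)+M_h[t_1,\dots,t_d,t]\,\pi_d(t).
\]
A divided difference of order $k\le r$ with nodes in $[-\delta,\delta]$ equals $M_h^{(k)}(t')/k!$ for some $|t'|\le\delta$. By Lemma~\ref{lem:tilt}(c), this number is
\[
\frac{(-\Delta)^k}{(1+t'\Delta)^{k+1}}+O(\nu^{-1/2})=(-\Delta)^k+O(\delta).
\]
Multiply Newton's formula by $P$ and take the expectation over $|\tau|\le\delta$. For $k<d$ the divided difference does not depend on $t$, so the $k^{th}$ term contributes $m_k(-\Delta)^k+O(\delta|m_k|)$. By \eqref{eq:abs}, the same is true of the last term. Together with \eqref{eq:outer}, this gives
\[
\vec e^{\,T}\cC_w\vec e=q(\Delta)+O\big(\delta\max_k|m_k|\big).
\]
Finally, $\max_k|m_k|\le K|q|_\infty$, because all norms on polynomials of degree at most $r$ are equivalent.
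\end{proof}

\textbf{We now recall how well a polynomial can invert.} The next lemma is Chebyshev's alternation argument \cite{Rivlin}, with an allowance for errors. Let
\[
D_j=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{j\pi}{r+1},\qquad j=0,\dots,r+1 .
\]

\begin{lem}\label{lem:cheb}
\begin{enumerate}[(a)]
\item There is a polynomial $q^*$ of degree $r$ with $q^*(0)>0$ and $|1-\Delta q^*(\Delta)|\le\eps_r$ on $[1,\kappa]$.
\item If $\deg q\le r$ and $|\beta_j-q(D_j)|\le\delta(1+|q|_\infty)$ for all $j$, then $\max_j|1-D_j\beta_j|\ge\eps_r-K\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Define $q^*$ by
\[
1-\Delta q^*(\Delta)=\eps_r\,T_{r+1}\left(\frac{\kappa+1-2\Delta}{\kappa-1}\right).
\]
At $\Delta=0$ the right side equals $1$ and has a negative derivative. On $[1,\kappa]$ its modulus is at most $\eps_r$. This proves (a).

At $D_j$ the right side equals $(-1)^j\eps_r$. If $|1-D_jq(D_j)|<\eps_r$ held for all $j$, then $q-q^*$ would alternate strictly in sign at $r+2$ points, which its degree forbids. Thus $\max_j|1-D_jq(D_j)|\ge\eps_r$, and (b) follows once $|q|_\infty$ is bounded. We may assume that $\delta$ is small and that all $|\beta_j|\le2$, since (b) is trivial otherwise. Lagrange interpolation then gives $|q|_\infty\le K(2+\delta+\delta|q|_\infty)$, so $|q|_\infty=O(1)$.
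\end{proof}

Let $\cH_r$ be a symmetric $n\times n$ matrix with eigenvalues $D_0,\dots,D_{r+1}$, each of multiplicity at least $\lfloor n/(r+2)\rfloor$. Its condition number is $\kappa$.

\medskip
\textbf{Combining the two steps gives the lower bound.}

\begin{thm}\label{thm:lower}
Fix $\kappa>1$ and $r\ge0$. Let $n\ge n_0$ and $\cH=\cH_r$. For every $\xs$, every $\lambda$, and every weight vector $w$ with at most $r$ sign changes,
\[
\boxed{\ \err(\cC_w)\ \ge\ \eps_r-K\sqrt{\frac{\ln(\lambda\nu)}{\nu}}\ }~,\qquad \nu=n+\|\xs\|^2 .
\]
In particular, an error of at most $\eps_r-\eta$, with $\eta>0$, requires $\lambda\ge\nu^{-1}\exp(c\eta^2\nu)$.
\end{thm}

\begin{proof}
Let $\delta$ be as in Proposition~\ref{prp:poly}. If $\delta>a$, the claim is trivial for large $K$. Otherwise, for each $j$ choose a unit eigenvector $\vec e_j\perp\xs$ with eigenvalue $D_j$. This is possible because every eigenspace has dimension at least two. For any $\alpha$, put $\beta_j=\alpha\,\vec e_j^{\,T}\cC_w\vec e_j$. Then
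\[
\|\alpha\,\cC_w\cH-\I\|\ge\max_j|1-D_j\beta_j| .
\]
By Proposition~\ref{prp:poly}, $|\beta_j-\alpha q(D_j)|\le K\delta|\alpha q|_\infty$. Apply Lemma~\ref{lem:cheb}(b) to $\alpha q$.
\end{proof}

The proof uses only the identity $\vec e^{\,T}\cC_w\vec e=\sum_\ell w_\ell\,\E\ip{\vec e}{\yl}^2$, and not the normalization of $w$. The theorem therefore also holds for $\sum_\ell w_\ell\,\cC^{(\ell:\lambda)}$ at every sampling point. With $r=0$ it covers the covariance of the average of the $\mu$ best offspring, defined in \cite{SY}, because the cross terms along $\vec e$ vanish upon reflecting a single offspring. Note that $\eps_0=(\kappa-1)/(\kappa+1)$ is the error of the identity matrix.

\section{The Inverse Relation with Small Populations}\label{sec:upper}
In this section $\|\xs\|\le R$, and the constants may also depend on $R$.

We use a coordinate in which $\tau$ is nearly normal. Put
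\[
s(t)=t\sqrt{G(t)},\qquad G(t)=\frac1n\sum_{i=1}^n\int_0^1\frac{u\,\Delta_i^2}{(1+ut\Delta_i)^2}\,\mathrm du .
\]
Direct calculation gives
\begin{equation}\label{eq:s}
s(t)^2=\frac1n\sum_i\left(\ln(1+t\Delta_i)-\frac{t\Delta_i}{1+t\Delta_i}\right),\qquad
s'(t)=\frac1{2n\sqrt{G(t)}}\sum_i\frac{\Delta_i^2}{(1+t\Delta_i)^2}>0,
\end{equation}
and
\begin{equation}\label{eq:Gamma}
\Gamma(t)=\frac n2\,s(t)^2+\frac12\|\vec b(t)\|^2 .
\end{equation}
On $[-a,a]$ we have $s'\ge c$, and each derivative of $s$ is bounded uniformly in $n$ and $\cH$. Let $\vartheta=s^{-1}$.

\medskip
\textbf{The main step shows that $r+1$ ranks can extract $r$ derivatives.}
Let $\lambda=r+1$, and let $Z_\ell$ be the $\ell^{th}$ largest of $\lambda$ independent standard normal variables. Given real numbers $\gamma_0=1,\gamma_1,\dots,\gamma_r$, consider the functional
\[
L(g)=\sum_{k=0}^r\gamma_k\,\frac{g^{(k)}(0)}{k!}
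\]
and the linear system
\begin{equation}\label{eq:weights}
\boxed{\ \sum_{\ell=1}^{r+1}w_\ell\,\E[Z_\ell^k]=\gamma_k\,n^{k/2},\qquad k=0,\dots,r\ }~.
\end{equation}

\begin{prp}\label{prp:jet}
The system \eqref{eq:weights} has a unique solution. It is a weight vector, and $w_\ell=O(n^{r/2})$. For $n\ge n_0$, every unit vector $\vec e$, and $h=\ip{\vec e}{\cdot}$ or $h=\ip{\vec e}{\cdot}^2$,
\[
\sum_\ell w_\ell\,\E[h(\yl)]=L(\hat h\circ\vartheta)+O(n^{-1/2}).
\]
The constants depend only on $\kappa$, $r$, $R$ and an upper bound on $\max_k|\gamma_k|$.
\end{prp}

\begin{proof}
Suppose that $w\ne0$ solves the homogeneous system. The polynomial $p$ of \eqref{eq:p} is then nonzero and has degree at most $r$. Let $Z$ be standard normal with distribution function $F_0$. The system says that $p(1-F_0(Z))$ is orthogonal to all polynomials in $Z$ of degree at most $r$. But this function has at most $r$ sign changes, so one such polynomial has the same sign pattern, a contradiction. The matrix of the system is thus invertible. It depends only on $r$, which gives the bound on $w$. The equation for $k=0$ is $\sum_\ell w_\ell=1$.

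\emph{Normalizing the objective value.} Let $\varphi$ be the standard normal density. By Lemma~\ref{lem:tilt}(b) and \eqref{eq:Gamma}, on a fixed interval centered at $0$ the variable $s(\tau)$ has a density of the form
\begin{equation}\label{eq:form}
\sqrt n\,\varphi(\sqrt n\,\xi)\,e^{f(\xi)},
\end{equation}
with $\|f\|_{3r+4}=O(1)$. We improve this by iterating the adjustment of \cite{BN}. Given a variable with density \eqref{eq:form} and $\|f\|_k=O(1)$, put
\[
\rho(\xi)=-\frac{f(\xi)-f(0)}{\xi}=-\int_0^1f'(u\xi)\,\mathrm du,\qquad \psi(\xi)=\xi+\frac{\rho(\xi)}n .
\]
Then $\|\rho\|_{k-1}\le\|f-f(0)\|_k$. For large $n$ the map $\psi$ is increasing on the interval, and we extend it to an increasing bijection of $\R$. On the centered interval of half the length, the image of the variable under $\psi$ again has a density of the form \eqref{eq:form}. Its exponent $\tilde f$ satisfies
\[
\tilde f(\psi(\xi))=f(\xi)+\frac n2\big(\psi(\xi)^2-\xi^2\big)-\ln\psi'(\xi)
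=f(0)+\frac{\rho(\xi)^2}{2n}-\ln\left(1+\frac{\rho'(\xi)}n\right).
\]
Consequently $\|\tilde f\|_{k-2}=O(1)$ and
\[
\|\tilde f-\tilde f(0)\|_{k-2}\le\frac Kn\,\|f-f(0)\|_k .
\]

Apply this step $r+1$ times, starting from $s(\tau)$. We obtain a variable $X=\Psi(s(\tau))$, with $\Psi$ increasing, and a constant $a_1>0$ such that on $[-a_1,a_1]$:
\begin{itemize}
\item $\|\Psi^{-1}-\mathrm{id}\|_{r+1}=O(1/n)$, and $\vartheta\circ\Psi^{-1}$ takes values in $[-a,a]$;
\item the density of $X$ is a constant multiple of $\sqrt n\,\varphi(\sqrt n\,\xi)\,(1+O(n^{-r-1}))$.
\end{itemize}
By Lemma~\ref{lem:tilt}(a), $\Pr[|X|>a_1]\le2e^{-cn}$. Comparing total masses shows that the constant multiple is $1+O(n^{-r-1})$. Hence the law of $X$ is within total variation distance $O(n^{-r-1})$ of $\mathcal N(0,1/n)$.

Since $X$ is a strictly decreasing function of $J(\vec z)$, the $\ell^{th}$ winner has the $\ell^{th}$ largest value of $X$ in its generation. The law of that value is therefore within total variation distance $O(n^{-r-1})$ of the law of $Z_\ell/\sqrt n$.

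\emph{Expanding.} Let $g(\xi)=\E[h(\vec z)\mid X=\xi]$, that is, $g=M_h\circ\vartheta\circ\Psi^{-1}$. By \eqref{eq:p}, this is also the conditional mean of $h(\yl)$ given its value of $X$. Lemma~\ref{lem:tilt}(c) gives, on $[-a_1,a_1]$,
\[
\|g-\hat h\circ\vartheta\|_{r+1}=O(n^{-1/2}),\qquad \|g\|_{r+1}=O(1).
\]
Values outside this interval contribute at most $\lambda\,\E[h(\vec z)^2]^{1/2}\Pr[|X|>a_1]^{1/2}$ to $\E[h(\yl)]$, which is exponentially small. Taylor's theorem now yields
\[
\E[h(\yl)]=\sum_{k=0}^r\frac{g^{(k)}(0)}{k!}\,n^{-k/2}\,\E[Z_\ell^k]+O\big(n^{-(r+1)/2}\big).
\]
Multiply by $w_\ell=O(n^{r/2})$ and sum over $\ell$. By \eqref{eq:weights}, the result is $L(g)+O(n^{-1/2})=L(\hat h\circ\vartheta)+O(n^{-1/2})$.
\end{proof}

\textbf{A first choice of $L$ shows that Theorem~\ref{thm:lower} is sharp.} A vector of length $r+1$ has at most $r$ sign changes.

\begin{thm}\label{thm:upper}
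Fix $\kappa>1$ and $r\ge0$. Let $n\ge n_0$, $\xs=\vec0$ and $\lambda=r+1$. For every $\cH$ with spectrum in $[1,\kappa]$ there is a weight vector $w$, with entries $O(n^{r/2})$, such that
\[
\boxed{\ \err(\cC_w)\le\eps_r+K/\sqrt n\ }~.
\]
The weights depend on $\cH$ only through $\operatorname{tr}\cH^j$ for $2\le j\le r+1$.
\end{thm}

\begin{proof}
Let $q(\Delta)=\sum_{j=0}^rq_j\Delta^j$ be the polynomial $q^*/q^*(0)$. The Taylor coefficients at $0$, up to order $r$, of $1,\vartheta,\dots,\vartheta^r$ form a triangular matrix. Its entries are bounded, and its diagonal entries $s'(0)^{-j}$ are bounded away from zero. So there are bounded $\gamma_0=1,\gamma_1,\dots,\gamma_r$ with
\[
L(\vartheta^j)=(-1)^jq_j,\qquad j=0,\dots,r .
\]
They depend on $\cH$ only through the Taylor coefficients of $G$ up to order $r-1$, that is, through the stated traces.

Higher powers of $\vartheta$ vanish to order at least $r+1$ at $0$. Hence $L\big((1+\Delta\vartheta)^{-1}\big)=q(\Delta)$ for every $\Delta$. Here $\vec b=\vec0$ and $\cE_w=\vec0$, so Proposition~\ref{prp:jet} and \eqref{eq:hat} give
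\[
\vec e^{\,T}\cC_w\vec e=\vec e^{\,T}q(\cH)\,\vec e+O(n^{-1/2})
\]
for all unit vectors $\vec e$. Thus $\|\cC_w-q(\cH)\|=O(n^{-1/2})$. Take $\alpha=q^*(0)$ and use Lemma~\ref{lem:cheb}(a).
\end{proof}

\textbf{A second choice of $L$ removes the dependence on the landscape.} A positive value of $s(\tau)$ of constant size corresponds to an offspring of exponentially rare quality. We reach such a value from the derivatives at $0$ by the classical device of analytic continuation through a conformal map.

\begin{thm}\label{thm:universal}
For every $\kappa>1$, $\eps\in(0,1)$ and $R\ge0$ there are integers $\lambda$ and $n_0$ with the following property. For every $n\ge n_0$ there is a weight vector $w\in\R^\lambda$ such that
\[
\err(\cC_w)\le\eps
\]
simultaneously for all $\cH$ of condition number at most $\kappa$ and all $\xs$ with $\|\xs\|\le R$.
\end{thm}

\begin{proof}
Let $\xi_0=\sqrt{\ln(1+2\kappa/\eps)}$ and $t_0=\vartheta(\xi_0)$. By \eqref{eq:s}, we have $\ln(1+t)-1\le s(t)^2\le\ln(1+\kappa t)$ for $t\ge0$. Therefore, for every $\cH$,
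\[
2/\eps\le t_0\le t_1:=\exp(1+\xi_0^2).
\]

In this paragraph all bounds depend only on $\kappa$ and $\eps$. The function $G$ is holomorphic and bounded on $\operatorname{Re}t>-2a$, and it is bounded away from zero on $[0,t_1]$. So $s$ is holomorphic and bounded on a complex neighborhood of $[0,t_1]$ of fixed width, and $s'$ is bounded away from zero on this segment. The inverse function theorem extends $\vartheta$ holomorphically to a disc of fixed radius about each point of $[0,\xi_0]$. These extensions agree on overlaps, since they agree on the real axis. We decrease the radius, if needed, so that $\operatorname{Re}\vartheta\ge-2a$ on every disc. The union $\Omega$ of the discs is a bounded convex domain, symmetric about the real axis, and independent of $n$ and $\cH$.

Let $\chi$ be the conformal map from the unit disc onto $\Omega$ with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry its Taylor coefficients are real, and $\xi_0=\chi(u_0)$ for some $u_0\in(0,1)$. Define $L(g)$ to be the degree-$r$ Taylor polynomial of $g\circ\chi$ at $0$, evaluated at $u_0$. This functional has the form required in Proposition~\ref{prp:jet}, and its coefficients depend only on $\kappa$, $\eps$ and $r$. Thus the weights \eqref{eq:weights} do not depend on the landscape. For $g$ holomorphic on $\Omega$, Cauchy's estimates give
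\[
|L(g)-g(\xi_0)|\le\frac{u_0^{r+1}}{1-u_0}\,\sup_\Omega|g| .
\]

For both functions $h$ in \eqref{eq:hat}, we have $|\hat h\circ\vartheta|\le2+9R^2$ on $\Omega$. Given $\eta\in(0,1)$, choose first $r$ and then $n_0$ large enough. By Proposition~\ref{prp:jet}, with $\lambda=r+1$,
\[
\Big|\sum_\ell w_\ell\,\E[h(\yl)]-\hat h(t_0)\Big|\le\eta
\]
for both functions and every unit vector $\vec e$. Subtracting the squared mean in \eqref{eq:Cw} cancels the term $(\vec e^{\,T}\vec b(t_0))^2$, up to an error of $(6R+1)\eta$. Hence
\[
\|\cC_w-(\I+t_0\cH)^{-1}\|\le(6R+2)\eta .
\]
Since $t_0(\I+t_0\cH)^{-1}\cH-\I=-(\I+t_0\cH)^{-1}$, it follows that
\[
\|t_0\,\cC_w\cH-\I\|\le\frac1{t_0}+t_1\kappa(6R+2)\eta .
\]
This is at most $\eps$ when $\eta$ is small enough in terms of $\kappa$, $\eps$ and $R$.
\end{proof}

\section{The Number of Evaluations}\label{sec:budget}
Large weights amplify sampling noise, so we now account for the total number of evaluations. Throughout this section $\xs=\vec0$. Let $\vec z_1,\dots,\vec z_N$ be all the mutations drawn, and consider matrices
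\begin{equation}\label{eq:stat}
\Cs=\sum_{i=1}^N\omega_i\,\vec z_i\vec z_i^{\,T},
\end{equation}
where $\omega\in\R^N$ is any measurable function of $(J(\vec z_1),\dots,J(\vec z_N))$. This class contains the average of $\sum_\ell w_\ell\,\yl\,\yl^{\,T}$ over $N_{\texttt{iter}}$ generations, for any $\lambda$ and any number of sign changes.

\begin{thm}\label{thm:budget}
Fix $\kappa>1$, $r\ge0$ and $\eta>0$. Let $\xs=\vec0$ and $n\to\infty$.
\begin{enumerate}[(a)]
\item There is a constant $K_\eta$ such that, for every $\cH$ with spectrum in $[1,\kappa]$, averaging with the weights of Theorem~\ref{thm:upper} over $N_{\texttt{iter}}\ge K_\eta n^{r+1}$ generations gives $\err(\Cs)\le\eps_r+\eta$ with probability $1-o(1)$.
\item If $\cH=\cH_r$ and $N=o(n^{r+2})$, then any rule \eqref{eq:stat} gives $\err(\Cs)\ge\eps_r-\eta$ with probability $1-o(1)$.
\end{enumerate}
\end{thm}

\begin{proof}
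(a) We use the following standard bound \cite[Remark 5.40]{Vershynin}. Take $m\ge n$ independent copies of a sub-Gaussian vector in $\R^n$. With probability at least $1-2e^{-cn}$, their empirical second-moment matrix is within $K\sqrt{n/m}$ of its mean in the spectral norm. Here $c$ and $K$ depend only on the sub-Gaussian norm.

The density of $\yl$ is at most $r+1$ times the Gaussian density, so the bound applies to each rank. With probability $1-o(1)$,
\[
\|\Cs-\cC_w\|\le Kn^{r/2}\sqrt{n/N_{\texttt{iter}}} .
\]
Now take $\alpha=q^*(0)$, as in Theorem~\ref{thm:upper}.

\medskip
(b) We write $O_P$ and $o_P$ for bounds in probability. The error is scale invariant, and $\omega=0$ gives the largest possible error $1$. So we may assume that $\sum_i\omega_i^2=1$. Let $V_j$ be the eigenspace of $D_j$. Let $g_j(\vec z)$ be the average of $\ip{\vec e}{\vec z}^2$ over an orthonormal basis of $V_j$, and put $\beta_j=\sum_i\omega_ig_j(\vec z_i)$. Let $\alpha$ attain the minimum in $\err(\Cs)$. Since $\err(\Cs)\le1$ and $\|\cH^{-1}\|\le1$,
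\begin{equation}\label{eq:alpha}
|\alpha|\,\|\Cs\|\le2,\qquad \err(\Cs)\ge\max_j|1-D_j\alpha\beta_j| .
\end{equation}

\emph{The signal.} Let $\tau_i=v^{-1}(J(\vec z_i))$. By Lemma~\ref{lem:tilt}(a), all $|\tau_i|\le a$ with probability $1-o(1)$, and we work on this event. By symmetry, $M_{g_j}=M_h$ for $h=\ip{\vec e}{\cdot}^2$ and any unit $\vec e\in V_j$.

Given the $\tau_i$, the weights are fixed and the $\vec z_i$ are independent. By convexity and symmetry, $\E[g_j(\vec z_i)^2\mid\tau_i]\le\E[\ip{\vec e}{\vec z_i}^4\mid\tau_i]$. This is $O(1)$ by Lemma~\ref{lem:tilt}(c), since the transform of $\ip{\vec e}{\cdot}^4$ is $3(1+\zeta D_j)^{-2}$. So $\beta_j$ has bounded conditional variance, and
\[
\beta_j=\sum_i\omega_iM_{g_j}(\tau_i)+O_P(1).
\]
By Lemma~\ref{lem:tilt}(c), the Taylor expansion of $M_{g_j}$ at $0$ has coefficients $(-D_j)^k+O(n^{-1/2})$ for $k\le r$, and remainder $O(|t|^{r+1})$. Put $q(\Delta)=\sum_{k=0}^r(-\Delta)^k\sum_i\omega_i\tau_i^k$. Lemma~\ref{lem:tilt}(a) gives $\E[\tau^{2r+2};|\tau|\le a]=O(n^{-r-1})$, and therefore
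\[
\sum_i|\omega_i||\tau_i|^{r+1}\le\Big(\sum_i\tau_i^{2r+2}\Big)^{1/2}=O_P\big(\sqrt{N/n^{r+1}}\big)=o_P(\sqrt n).
\]
Altogether,
\begin{equation}\label{eq:signal}
|\beta_j-q(D_j)|\le Kn^{-1/2}|q|_\infty+o_P(\sqrt n).
\end{equation}

\emph{The noise.} We claim that $\sqrt n/\|\Cs\|=O_P(1)$. Fix a unit vector $\vec e\in V_0$. Let $\Pi$ be the orthogonal projection onto $V_0\cap\vec e^{\,\perp}$, whose dimension is $m\ge cn$. Then $\|\Cs\|\ge\|\vec Y\|$, where
\[
\vec Y=\Pi\,\Cs\vec e=\sum_i\omega_i\ip{\vec e}{\vec z_i}\,\Pi\vec z_i .
\]
Since $N$ is polynomial in $n$, with probability $1-o(1)$ we have $g_0(\vec z_i)\ge1/2$ and $\|\Pi\vec z_i\|^2\ge m/2$ for all $i$.

Condition first on all the numbers $g_j(\vec z_i)$. They determine $\omega$, while the direction of the $V_0$-component of each $\vec z_i$ remains uniform. For fixed $\theta>0$, call $i$ \emph{bad} if $\ip{\vec e}{\vec z_i}^2<\theta g_0(\vec z_i)$. Each index is bad with probability at most $K\sqrt\theta$. So, except with probability $2K\sqrt\theta$, the bad indices carry at most half of $\sum_i\omega_i^2$. Off these exceptional events,
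\[
\sigma^2:=\sum_i\omega_i^2\ip{\vec e}{\vec z_i}^2\|\Pi\vec z_i\|^2\ge\theta m/8 .
\]
Now condition also on the numbers $\ip{\vec e}{\vec z_i}$. The vectors $\Pi\vec z_i$ then have fixed lengths and independent uniform directions. Expanding the square shows that $\|\vec Y\|^2$ has mean $\sigma^2$ and variance at most $2\sigma^4/m$. Thus $\|\vec Y\|^2\ge\theta m/16$ with probability at least $1-2K\sqrt\theta-o(1)$. Since $\theta$ is arbitrary, the claim follows.

\emph{Conclusion.} By the claim and \eqref{eq:alpha}, $|\alpha|=O_P(n^{-1/2})$. Multiplying \eqref{eq:signal} by $|\alpha|$ gives
\[
|\alpha\beta_j-\alpha q(D_j)|\le o_P(1)\,(1+|\alpha q|_\infty).
\]
Lemma~\ref{lem:cheb}(b) and \eqref{eq:alpha} now yield $\err(\Cs)\ge\eps_r-o_P(1)$.
\end{proof}

\section{Discussion}\label{sec:discussion}
Fix $\kappa$, sample at the optimum, and consider a target error $\eps$ with $\eps_r<\eps<\eps_{r-1}$ for some $r\ge1$. For large $n$, Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:budget} determine what this target costs on the worst Hessian, when the weights may depend on the spectrum. The smallest sufficient population-size is exactly $r+1$. With fewer than $r$ sign changes, the population must be exponential in $n$. The number of evaluations needed by matrices of the form \eqref{eq:stat} is of order $n^{r+1}$.

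For $\kappa=10$, the value used in most simulations of \cite{SY}, formula \eqref{eq:epsr} gives the following limiting errors.
\begin{center}
\begin{tabular}{l c c c c c c c c c}
\hline
sign changes $r$ & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
\hline
$\eps_r$ & 0.818 & 0.503 & 0.275 & 0.145 & 0.076 & 0.039 & 0.020 & 0.011 & 0.006\\
\hline
\end{tabular}
\end{center}
The first column applies to single winners and to truncation selection. The second applies to all monotone weights, and two offspring already attain it. Indeed, for $r=1$ the proof of Theorem~\ref{thm:upper} gives
\[
w_{1,2}=\frac12\pm\frac{\sqrt{\pi\operatorname{tr}\cH^2/8}}{\kappa+1},\qquad
\cC_w=\I-\frac{\cH}{\kappa+1}+O(n^{-1/2}).
\]
This example also shows what the barrier means. Two ranks already determine $\cH$ up to a small error, and one could invert $\I-\cC_w$ explicitly. The cost established here arises when selection and averaging must perform the inversion by themselves, as they do in \cite{SY}.

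\subsection*{Future Work: Weights that Do Not Depend on the Landscape}
Theorem~\ref{thm:universal} gives a population-size independent of $n$, but we have not estimated it. Theorem~\ref{thm:lower} shows that it must satisfy $\eps_{\lambda-1}\le\eps$. For large $\kappa$ and small $\eps$, this forces $\lambda$ to be at least of order $\sqrt\kappa\ln(1/\eps)$. We do not know whether a polynomial in $\kappa$ and $1/\eps$ suffices. We also do not know whether $r$ sign changes can attain $\eps_r$ away from the optimum.

\appendix
\section{The Density Estimate}\label{sec:density}
We prove Lemma~\ref{lem:tilt} by the saddlepoint method \cite{Daniels}, keeping track of derivatives. From \eqref{eq:Lambda}, for each $j\ge1$ we have $|\Lambda^{(j)}(\zeta)|\le K_j\nu$ on $\operatorname{Re}\zeta\ge-2a$. Moreover, for $|t|\le a$,
\[
\Lambda''(t)=\sum_i\left(\frac{\Delta_i^2}{2(1+t\Delta_i)^2}+\frac{(x_i^*)^2\Delta_i^2}{(1+t\Delta_i)^3}\right)\ge c\nu .
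\]

\emph{Part (a).} Since $\Gamma(0)=0$ and $\Gamma'(t)=t\Lambda''(t)$, we have $\Gamma(t)\ge c\nu t^2$ on $[-a,a]$. Consider the event $\tau>t$ if $t>0$, and the event $\tau<t$ if $t<0$. In either case it implies $e^{-tJ(\vec z)/2}>e^{-tv(t)/2}$. Its probability is therefore at most $e^{\Lambda(t)+tv(t)/2}=e^{-\Gamma(t)}$.

\emph{The characteristic function.} Let $|t|\le a$. Under the law reweighted by $e^{-tJ/2}$, the characteristic function of $(J-v(t))/2$ is
\begin{equation}\label{eq:Phi}
\Phi_t(\theta)=\exp\big(\Lambda(t-\mathrm i\theta)-\Lambda(t)+\mathrm i\theta\Lambda'(t)\big)
=\exp\left(-\theta^2\int_0^1(1-u)\,\Lambda''(t-\mathrm iu\theta)\,\mathrm du\right).
\end{equation}
Each $t$-derivative of the exponent is $O(\nu\theta^2)$. Hence
\begin{equation}\label{eq:dPhi}
|\partial_t^j\Phi_t(\theta)|\le K(1+\nu\theta^2)^j\,|\Phi_t(\theta)|,\qquad j\le k .
\end{equation}
Put $d_i=\Delta_i/(1+t\Delta_i)\ge4/5$. By \eqref{eq:Lambda},
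\[
|\Phi_t(\theta)|=\prod_i(1+\theta^2d_i^2)^{-1/4}\exp\left(-\frac{(x_i^*)^2}{2(1+t\Delta_i)}\cdot\frac{\theta^2d_i^2}{1+\theta^2d_i^2}\right).
\]
This is at most $e^{-c\nu\theta^2}$ for $|\theta|\le1$, and at most $e^{-c\nu}(1+\theta^2/2)^{-n/8}$ for $|\theta|\ge1$. So for $n\ge n_0$,
\begin{equation}\label{eq:mom}
\int|\theta|^j\,|\Phi_t(\theta)|\,\mathrm d\theta\le K\nu^{-(j+1)/2},\qquad j\le2k+1 .
\end{equation}
The same bounds justify differentiating under the integral signs below.

Let $W(t)=\int\Phi_t(\theta)\,\mathrm d\theta$. On $|\theta|\le\nu^{-2/5}$, the exponent in \eqref{eq:Phi} is $-\Lambda''(t)\theta^2/2+O(\nu^{-1/5})$. The rest of the line contributes $O(\exp(-c\nu^{1/5}))$ to $W$. Thus $W(t)=\sqrt{2\pi/\Lambda''(t)}\,(1+O(\nu^{-1/5}))$. Together with \eqref{eq:dPhi} and \eqref{eq:mom}, this gives
\begin{equation}\label{eq:W}
W\ge c\nu^{-1/2},\qquad \|W\|_k\le K\nu^{-1/2}.
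\end{equation}

\emph{Part (b).} By Fourier inversion, the reweighted density of $J$ at $v(t)$ is $W(t)/(4\pi)$. The original density at this point is $e^{\Lambda(t)+tv(t)/2}=e^{-\Gamma(t)}$ times as large. Multiplying by $|v'(t)|=2\Lambda''(t)$ gives the stated density of $\tau$, with
\[
A(t)=\frac{\Lambda''(t)\,W(t)}{2\pi\sqrt\nu}.
\]
The bounds on $A$ follow from \eqref{eq:W} and the bounds on the derivatives of $\Lambda$.

\emph{Part (c).} Reweighting by a function of $J$ does not change conditional expectations given $J$. Under the reweighted law, the expectation of $h(\vec z)\,e^{\mathrm i\theta(J-v(t))/2}$ is $\Phi_t(\theta)\,\hat h(t-\mathrm i\theta)$. Fourier inversion gives a continuous version of $M_h$, and
\[
M_h(t)-\hat h(t)=\frac1{W(t)}\int\Phi_t(\theta)\big(\hat h(t-\mathrm i\theta)-\hat h(t)\big)\,\mathrm d\theta .
\]
By Cauchy's estimates, the derivatives of $\hat h$ up to order $k+1$ are at most $KB$ in modulus on $\operatorname{Re}\zeta\ge-a$. So the difference in parentheses and its first $k$ derivatives in $t$ are at most $KB|\theta|$ in modulus. By \eqref{eq:dPhi} and \eqref{eq:mom}, the integral has $\|\cdot\|_k$-norm at most $KB/\nu$. By \eqref{eq:W}, $\|1/W\|_k\le K\sqrt\nu$. The product rule completes the proof. \qed

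\end{document}
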